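\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Mass points under peak and power constraints]{How Many Mass Points Does the Optimal Input of a Peak- and Power-Constrained Gaussian Channel Have at High SNR?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to first order, the number of mass points of the capacity-achieving input of the scalar Gaussian channel with unit noise variance, peak amplitude $A$ and average power $P$, when $A$ and $P$ both tend to infinity at arbitrary relative rates. The number is $(1+o(1))A^{4/3}\Psi(A^{4/3}/P)$, where $\Psi$ is given by an ordinary differential equation. Earlier asymptotic formulas required $A^2/P$ to stay bounded. In our limit, the $A^{4/3}$ law of the peak-constrained channel holds with its usual constant precisely when $P/A^{4/3}\to\infty$, and it gives way to $A^2/\sqrt{32P}$ when $P/A^{4/3}\to0$. We also find the asymptotic distribution of the mass points, and the spacings and relative probabilities of all but a vanishing fraction of them.
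\end{abstract}

\maketitle

\section{Introduction}

A transmitter is normally limited both in its peak amplitude and in its average power. For the channel $Y=X+Z$, with $Z\sim\mathcal N(0,1)$ independent of $X$, the capacity under these two limits is
\[
C(A,P)=\max\{I(X;Y):\ |X|\le A,\ \E X^2\le P\}.
\]
Smith \cite{Smith} proved in 1971 that the maximizing distribution is unique, symmetric and finitely supported. Write it as $p_1\delta_{a_1}+\dots+p_N\delta_{a_N}$, with $a_1<\dots<a_N$ and $p_i>0$. His argument gives no estimate of the number $N=N^*(A,P)$ of mass points. For $P\ge A^2$ the power constraint is vacuous, and we then write $N^*(A)$.

Dytso, Yagli, Poor and Shamai \cite{DYPS} bounded the number of mass points in terms of the number of modes of a Gaussian mixture. If $\mathsf m(A)$ is the largest number of modes of a mixture of unit-variance Gaussians with means in $[-A,A]$, their argument gives $\mathsf m(A)=O(A^2)$. Kashyap and Krishnapur \cite{KK} used equally spaced means to show that this order is attained, even when the mixing distribution has bounded variance. This leaves the question of how close the optimal inputs come to that worst case, and of what difference the power constraint makes.

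Without a power constraint the answer is now known. Abbott and Machta \cite{AM} predicted the order $A^{4/3}$. Superlinear lower bounds were proved in \cite{Wang,WBD}, and one of order $A^{4/3}$ in \cite{FBD}. Li \cite{Li1} and, independently, Fan, Zou, Gao and Wang \cite{FZGW} proved that\footnote{We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ lies between two positive constants. The limit $A,P\to\infty$ means $\min(A,P)\to\infty$, with no relation imposed between $A$ and $P$. Logarithms are natural.}
\begin{equation}\label{eq:peak}
N^*(A)\sim c_0A^{4/3},\qquad c_0=\frac3{4\pi}\Bigl(\frac{3\pi}2\Bigr)^{1/3}.
\end{equation}
Li \cite{Li2} went on to treat the case in which $P$ is a fixed fraction of $A^2$. There the power constraint leaves \eqref{eq:peak} intact and affects only a correction of order $A^{2/3}$.

In all these asymptotic formulas the ratio $A^2/P$ stays bounded. The aim of this paper is to remove that restriction, and so to reach the range in which the power constraint changes the answer. Let $k=k_{A,P}$ be the even continuous function on $[-A,A]$ that is positive on $(-A,A)$ and satisfies
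\begin{equation}\label{eq:k}
2k(x)^2k'(x)+\frac{x\,k(x)}P=-\pi\quad(0<x<A),\qquad k(A)=0.
\end{equation}
It exists and is unique by Lemma~\ref{lem:ode}.

\begin{theorem}\label{thm:main}
As $A,P\to\infty$,
\[
N^*(A,P)\sim\frac1{2\pi}\int_{-A}^Ak_{A,P}(x)\,dx .
\]
\end{theorem}

By scaling, the right side equals $A^{4/3}\Psi(A^{4/3}/P)$. Here $\Psi(\tau)=\frac1\pi\int_0^1\kappa(u)\,du$, where $\kappa$ is the positive solution on $[0,1)$ of $2\kappa^2\kappa'+\tau u\kappa=-\pi$ with $\kappa(1)=0$. The power constraint therefore starts to affect the leading term at $P\asymp A^{4/3}$, far below the scale $P\asymp A^2$ at which it becomes active.

\begin{proposition}\label{prop:regimes}
The function $\Psi$ is continuous and strictly increasing on $[0,\infty)$, with $\Psi(0)=c_0$ and $\Psi(\tau)\sim\sqrt{\tau/32}$ as $\tau\to\infty$. Hence, along any sequence with $A,P\to\infty$,
\begin{enumerate}
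\item[(a)] $N^*(A,P)\sim c_0A^{4/3}$ if and only if $P/A^{4/3}\to\infty$;
\item[(b)] $N^*(A,P)\sim A^2/\sqrt{32P}$ if $P/A^{4/3}\to0$.
\end{enumerate}
\end{proposition}

In particular, $N^*(A,P)\asymp A^{4/3}+A^2/\sqrt P$ as soon as $A$ and $P$ exceed an absolute constant. Every growth exponent between $4/3$ and the worst-case value $2$ of \cite{KK} thus occurs for optimal inputs. (For fixed $P$, a lower bound of order $A^2$ can also be obtained by combining the capacity estimate of \cite{PW} with the approximation bound of \cite{MWY}.)

\begin{remark}
The closest earlier work is \cite{Li2}. For power multipliers of size $O(A^{-2})$, it derives a spacing equation \cite[Eq.~(75)]{Li2} that contains the three terms of \eqref{eq:k}, and in that range its two-term expansion is more precise than Theorem~\ref{thm:main}. The power term there is a lower-order perturbation. What is new here is that \eqref{eq:k} governs the optimal input when this term is comparable to the others, and when it dominates the constant term. Our proof uses none of the results of \cite{Li1,FZGW,Li2}, and it recovers \eqref{eq:peak} as a special case.
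\end{remark}

The proof also describes the optimal input. Once a Gaussian factor is removed from its weights, it looks locally like the equally weighted, equally spaced distribution of \cite{KK}, with spacing $2\pi/k(x)$ near $x$.

\begin{proposition}\label{prop:shape}
As $A,P\to\infty$, we have $\#\{i:a_i\le x\}=\frac1{2\pi}\int_{-A}^xk+o(N)$ uniformly in $x\in[-A,A]$. Moreover, there are numbers $\nu\ge0$ and $c_*>0$, depending on $A$ and $P$, such that for each fixed $\epsilon>0$ all but $o(N)$ of the indices $i$ satisfy
\[
\Bigl|\frac{k(a_i)}{2\pi}(a_{i+1}-a_i)-1\Bigr|<\epsilon
\quad\text{and}\quad
\Bigl|\frac{k(a_i)}{2\pi}\,c_*e^{\nu a_i^2}p_i-1\Bigr|<\epsilon .
\]
If in addition $P=o(A^2)$, then $\nu\sim1/(2P)$.
\end{proposition}

\subsection*{\emph{A sketch of the proofs.}}
Dividing the optimal output density by a suitable Gaussian gives an unnormalized Gaussian mixture $W$. Smith's optimality condition says that a Gaussian average $G$ of $\log W$ is nonnegative on the input interval and vanishes at the mass points. As observed in \cite{KK}, Poisson summation shows that a mixture on a lattice of spacing $2\pi/k$ differs from a constant by about $e^{-k^2/2}$. The corresponding $G$ has size $e^{-k^2}$. We show that the optimal input behaves in this way, with $k$ given by \eqref{eq:k}.

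One half of this is the bound $|W-1|\lesssim e^{-k^2/2}$, proved in Section~\ref{sec:flat} by a weighted energy estimate of the kind used by Agmon \cite{Agmon}. It forces the gaps between mass points to be at most about $2\pi/k$. In this half, the constant $\pi$ in \eqref{eq:k} arises as the first positive zero of the sine.

The other half is that $G$ cannot be much smaller than $e^{-k^2}$ throughout a window of moderate length. In Section~\ref{sec:compare} we compare $W$ with a mixture on a slowly deformed lattice with a random shift. If $G$ were too small, Gaussian smoothing would, on average, increase the number of sign changes in the difference of the two, which is impossible. In this half, the constant $\pi$ comes from the two sign changes that can be lost at the ends of the interval.

Section~\ref{sec:main} combines the two halves by counting the zeros of $G$. The use of sign changes and of complex-analytic zero counting in this problem goes back to \cite{DYPS}, and slowly varying lattices underlie the heuristic of \cite{AM}.

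\section{Proof of Theorem~\ref{thm:main} and Propositions~\ref{prop:regimes} and \ref{prop:shape}}\label{sec:main}

Let $\phi_t$ be the $\mathcal N(0,t)$ density. For a function or measure $F$, put $H_tF=\phi_t*F$, and abbreviate $\phi=\phi_1$ and $H=H_1$. Let $S(F)$ be the number of sign changes of $F$. We use the variation-diminishing property of the Gaussian kernel \cite{Karlin}: $S(H_tF)\le S(F)$ for every continuous function or signed measure $F$ of polynomial growth. We begin with the differential equation.

\begin{lemma}\label{lem:ode}
Let $\alpha,\beta\ge0$, not both zero. There is a unique $\kappa=\kappa_{\alpha,\beta}\in C[0,1]$, positive and smooth on $[0,1)$, with $\kappa(1)=0$ and $2\kappa^2\kappa'+2\beta u\kappa=-\pi\alpha$. It satisfies
\begin{equation}\label{eq:kappa}
\kappa(u)^2=\beta(1-u^2)+\pi\alpha\int_u^1\frac{dt}{\kappa(t)}\ \le\ \beta+(3\pi\alpha/2)^{2/3}.
\end{equation}
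It is nondecreasing in $\beta$, and it depends continuously on $(\alpha,\beta)$ in the uniform norm.
\end{lemma}

\begin{proof}
If $\alpha=0$, then $\kappa^2=\beta(1-u^2)$. If $\alpha>0$, solve $du/d\kappa=-2\kappa^2/(\pi\alpha+2\beta u\kappa)$ starting from $u=1$ at $\kappa=0$. The solution decreases strictly and reaches $u=0$, and we invert it.

The equation reads $-(\kappa^2)'=2\beta u+\pi\alpha/\kappa$. Its right side is nonincreasing in $\kappa$ and nondecreasing in $\beta$, so comparing two solutions backwards from $u=1$ gives uniqueness and monotonicity in $\beta$. Integration gives the identity in \eqref{eq:kappa}. Since $-(\kappa^3)'\ge3\pi\alpha/2$, we have $\kappa^3\ge\frac32\pi\alpha(1-u)$. This gives the inequality in \eqref{eq:kappa}, and also $\pi\alpha/\kappa\le C\alpha^{2/3}(1-u)^{-1/3}$. Thus the functions $\kappa^2$ are equicontinuous for bounded parameters, and continuity follows from dominated convergence and uniqueness.
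\end{proof}

We extend $\kappa$ to an even function on $\R$ that vanishes outside $[-1,1]$. Fix a sequence of pairs $(A,P)$ with $A,P\to\infty$. All limits are taken along this sequence, and we may pass to subsequences whenever we wish. The letters $c$ and $C$ denote positive constants that do not depend on the term of the sequence. Put
\[
K=\max\bigl(A^{1/3},A/\sqrt{2P}\bigr),\qquad\text{and assume that}\quad \frac A{K^3}\to\alpha,\quad\frac{A^2}{2PK^2}\to\beta .
\]
Then $\max(\alpha,\beta)=1$, $K/A\to0$, and every fixed power of $A$ is $e^{o(K^2)}$. From now on $\kappa=\kappa_{\alpha,\beta}$. By scaling and Lemma~\ref{lem:ode},
\begin{equation}\label{eq:scale}
k(x)=K\kappa(x/A)+o(K)\quad\text{uniformly on }[-A,A].
\end{equation}

Let $f$ be the optimal output density. Smith's optimality condition \cite{Smith} states that, for some $\lambda\ge0$,
\begin{equation}\label{eq:smith}
D\bigl(\mathcal N(a,1)\,\|\,f\bigr)\le C(A,P)+\lambda(a^2-P)\qquad(|a|\le A),
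\end{equation}
with equality at every $a_i$.

\begin{lemma}\label{lem:lambda}
We have $\lambda A^2/K^2\to\beta$, and in particular $\lambda\to0$. If $P=o(A^2)$, then $\lambda\sim1/(2P)$.
\end{lemma}

\begin{proof}
The average of the left side of \eqref{eq:smith} under any input is at least the mutual information of that input. Hence $C(A,sP)\le C(A,P)+\lambda P(s-1)$ for $s\ge0$. Taking $s=0$ gives $\lambda\le\log(1+P)/(2P)$. If $P\ge cA^2$, it follows that $\lambda A^2=O(\log A)=o(K^2)$, and in this case $\beta=0$.

Suppose that $P=o(A^2)$ and fix $s>0$. Take $X\sim\mathcal N(0,sP)$ conditioned on $|X|\le A$, and use $I(X;Y)\ge h(X)-h(Z)$. Together with $C(A,sP)\le\frac12\log(1+sP)$, this gives $C(A,sP)=\frac12\log(sP)+o(1)$. So $\frac12\log s\le\lambda P(s-1)+o(1)$. Letting $s\to1$ from both sides gives $\lambda P\to\frac12$.
\end{proof}

As in \cite{Li2}, we absorb $\lambda$ into the weights. Put
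\[
\rho=1-2\lambda,\qquad B=A/\sqrt\rho,\qquad x_i=a_i/\sqrt\rho,\qquad w=c_*\sum_ip_ie^{\lambda a_i^2/\rho}\delta_{x_i},
\]
\[
W=Hw,\qquad v=w-dx,\qquad U=Hv=W-1,\qquad G(x)=(H_\rho\log W)(\rho x).
\]
Completing the square gives $W(\sqrt\rho\,y)=c_*e^{\lambda y^2}f(y)$. Hence $G(a/\sqrt\rho)=\log c_*+\lambda(a^2+1)+\E\log f(a+Z)$. For the appropriate $c_*>0$, condition \eqref{eq:smith} therefore becomes
\begin{equation}\label{eq:kkt}
G\ge0\ \text{ on }[-B,B],\qquad G(x_i)=0\quad(1\le i\le N).
\end{equation}
The function $G$ is even and entire, and it tends to $-\infty$ along $\R$. Note that $B\sim A$, so that $B/K^3\to\alpha$ and $\lambda B^2/K^2\to\beta$.

\begin{lemma}\label{lem:crude}
We have $N=O(B^2)$. The quantities $\sup_xw([x,x+1])$ and $\sup W$ are at most $e^{o(K^2)}$, and they are $O(1)$ if $\alpha>0$. Finally,
\begin{equation}\label{eq:logW}
|\log W(y)|\le C(B^2+y^2)\min(1,|U(y)|)\qquad(y\in\R).
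\end{equation}
\end{lemma}

\begin{proof}
For small $\epsilon>0$, \eqref{eq:kkt} gives $2N-2\le S(G-\epsilon)\le S(W-e^\epsilon)$. So $W$ has at least $N-1$ modes, and $N\le\mathsf m(B)+1=O(B^2)$ by \cite{DYPS}.

Insert $W(y)\ge w([x_i-1,x_i+1])\,\phi(|y-x_i|+1)$ into $G(x_i)=0$. This gives $\log w([x_i-1,x_i+1])\le C(1+\lambda^2B^2)$. Here $\lambda^2B^2=O(K^4/B^2)$, which is $o(K^2)$ in general and $o(1)$ if $\alpha>0$. Lastly, \eqref{eq:kkt} forces $\sup W\ge1$, so $w(\R)\ge1$ and $W(y)\ge\phi(|y|+B)$. These bounds on $W$ imply \eqref{eq:logW}.
\end{proof}

The next lemma is the first of our two main estimates. It is proved in Section~\ref{sec:flat}.

\begin{lemma}\label{lem:flat}
Uniformly in $x\in\R$, we have $\int_x^{x+1}U^2\le\exp\bigl(-K^2\kappa(x/B)^2+o(K^2)\bigr)$.
\end{lemma}

It controls the gaps and the weights. Here and below, the point $y$ may vary along the sequence.

\begin{lemma}\label{lem:gaps}
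Let $y/B\to u_0\in(-1,1)$ and put $\kappa_0=\kappa(u_0)$. Then
\[
\min_i|x_i-y|\le\frac{\pi+o(1)}{K\kappa_0},\qquad w(\{y\})\le\frac{2\pi+o(1)}{K\kappa_0}.
\]
In particular, $x_N\sim B$.
\end{lemma}

\begin{proof}
Fix $0<\kappa_1<\kappa_0$, and $s>1$ with $s\kappa_1^2/(s-1)<\kappa_0^2$. Let $\eta$ be a fixed continuous integrable function with Fourier transform\footnote{We use $\widehat F(\xi)=\int F(x)e^{-i\xi x}dx$.} supported in $[-1,1]$, and put
\[
F(x)=\eta\bigl(\kappa_1K(x-y)\bigr)e^{-(x-y)^2/2s}.
\]
The function $e^{i\xi x-x^2/2s}$ is the image under $H$ of a Gaussian of modulus $\sqrt{s/(s-1)}\exp\frac{s\xi^2-x^2}{2(s-1)}$. Integrating over $|\xi|\le\kappa_1K$, we get $F=HF_1$ with
\[
|F_1(x)|\le C\exp\frac{s\kappa_1^2K^2-(x-y)^2}{2(s-1)}.
\]
Use Lemma~\ref{lem:flat} for $|x-y|\le\sqrt{BK}$ and Lemma~\ref{lem:crude} elsewhere. This gives $\int F\,dv=\int F_1U=O(e^{-cK^2})$, and so
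\begin{equation}\label{eq:quad}
\kappa_1K\int F\,dw\to\int\eta .
\end{equation}
The choice $\eta(x)=(2\sin(x/2)/x)^2$ gives $w(\{y\})\le(2\pi+o(1))/(\kappa_1K)$.

Next take $\eta(x)=(r^2-x^2)\cos^2(x/2)/(\pi^2-x^2)^2$. For $r=\pi$ this is Logan's extremal function \cite{Logan}, and its integral is zero by Poisson summation over $\pi+2\pi\Z$. For $r>\pi$ the integral is therefore positive, while $\eta\le0$ outside $[-r,r]$. By \eqref{eq:quad}, some $x_i$ lies within $r/(\kappa_1K)$ of $y$. Now let $r\downarrow\pi$ and $\kappa_1\uparrow\kappa_0$.
\end{proof}

The second main estimate goes in the opposite direction. It is proved in Section~\ref{sec:compare}.

\begin{lemma}\label{lem:notflat}
There is an absolute constant $L_0$ such that, if $|y|\le x_N+K$ and $y/B\to u_0\in[-1,1]$, then
\[
\max_{x\in[y-L_0K,\,y+L_0K]}|G(x)|\ge\exp\bigl(-K^2\kappa(u_0)^2-o(K^2)\bigr).
\]
\end{lemma}

Together, the two estimates determine the number $n(y)$ of points $x_i$ in $[y,y+K]$.

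\begin{lemma}\label{lem:local}
We have $\sup_yn(y)=O(K^2)$. If $y/B\to u_0\in(-1,1)$, then $n(y)/K^2\to\kappa(u_0)/2\pi$.
\end{lemma}

\begin{proof}
We may assume that $|y|\le x_N+K$ and $y/B\to u_0\in[-1,1]$. Put $\kappa_0=\kappa(u_0)$, and consider the subharmonic functions $h_K(z)=K^{-2}\log|G(y+Kz)|$. We have $|\phi_\rho(a+ib)|=e^{b^2/2\rho}\phi_\rho(a)$. So \eqref{eq:logW} and Lemma~\ref{lem:flat} give, locally uniformly in $z\in\mathbb C$,
\begin{equation}\label{eq:growth}
h_K(z)\le\tfrac12(\Im z)^2-\tfrac12\kappa_0^2+o(1).
\end{equation}

We recall the compactness theorem for subharmonic functions \cite[Theorem~4.1.9]{Hor}. A sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $h$. In the second case, $\limsup\max_Fh_K\le\max_Fh$ along the subsequence for every compact $F$.

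By Lemma~\ref{lem:notflat} we are in the second case, and $\max_{[-L_0,L_0]}h\ge-\kappa_0^2$. The measure $\frac1{2\pi}\Delta h_K$ puts mass $K^{-2}$ at each zero of $G(y+Kz)$, counted with multiplicity, and it converges vaguely to $\frac1{2\pi}\Delta h$. Hence $n(y)=O(K^2)$ along a subsequence of any sequence of points $y$. This proves the first claim.

Now let $|u_0|<1$. Every $x_i\in(-B,B)$ is a zero of $G$ of order at least two. By Lemma~\ref{lem:gaps}, $\frac1{2\pi}\Delta h$ therefore dominates $\kappa_0/\pi$ times Lebesgue measure on $\R$. It follows that
\[
\tilde h(z)=h(z)-\kappa_0|\Im z|+\kappa_0^2
\]
is subharmonic. By \eqref{eq:growth}, $\tilde h(z)\le\frac12(|\Im z|-\kappa_0)^2$. So $\tilde h$ is bounded above on the strip $|\Im z|\le\kappa_0$ and nonpositive on its boundary, and hence it is nonpositive on the strip. It is nonnegative at some real point, so it vanishes on the strip by the maximum principle. There $\frac1{2\pi}\Delta h$ is thus exactly $\kappa_0/\pi$ times Lebesgue measure on $\R$, which gives $\limsup2n(y)/K^2\le\kappa_0/\pi$. The matching lower bound comes from Lemma~\ref{lem:gaps}.
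\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:local} and bounded convergence, uniformly in $u$,
\begin{equation}\label{eq:count}
\#\{i:x_i\le Bu\}=\frac BK\int_{-\infty}^un(Bt)\,dt+O(K^2)=\frac{BK}{2\pi}\int_{-\infty}^u\kappa+o(BK).
\end{equation}
Take $u=1$ and use \eqref{eq:scale}. The limit of the ratio in the theorem is $1$ whatever the values of $\alpha$ and $\beta$, so the passage to subsequences is harmless.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regimes}]
We have $\Psi(\tau)=\frac1\pi\int_0^1\kappa_{1,\tau/2}$. By Lemma~\ref{lem:ode}, $\Psi$ is continuous and nondecreasing. It is strictly increasing because different values of $\tau$ give different solutions. The value $\Psi(0)=c_0$ comes from $\kappa_{1,0}^3=\frac32\pi(1-u)$. Finally, $\beta^{-1/2}\kappa_{1,\beta}=\kappa_{\beta^{-3/2},1}$ tends uniformly to $\sqrt{1-u^2}$ as $\beta\to\infty$, so $\Psi(\tau)\sim\frac14\sqrt{\tau/2}$. Claims (a) and (b) now follow from Theorem~\ref{thm:main}.
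\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
The first claim is \eqref{eq:count}, since $x_i/B=a_i/A$. Fix $u<1$, and for $|x_i|\le uB$ put
\[
r_i=\frac{K\kappa(x_i/B)}{2\pi}(x_{i+1}-x_i),\qquad r_i'=\frac{K\kappa(x_i/B)}{2\pi}w(\{x_i\}).
\]
By Lemma~\ref{lem:gaps}, all these numbers are at most $1+o(1)$. The sum of the $r_i$ is a Riemann sum, asymptotic to $\frac{BK}{2\pi}\int_{-u}^u\kappa$. The sum of the $r_i'$ has the same asymptotics. Indeed, Lemmas~\ref{lem:crude} and \ref{lem:flat} give $w(BI)\sim\int_{BI}W\sim B|I|$ for each nondegenerate closed interval $I\subset(-1,1)$.

By \eqref{eq:count}, both families have average $1+o(1)$. Hence all but $o(N)$ of their members are within any fixed distance of $1$. Let $u\uparrow1$, and use \eqref{eq:scale} and Lemma~\ref{lem:lambda} with $\nu=\lambda/\rho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:flat}}\label{sec:flat}

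By Lemma~\ref{lem:crude}, we need only consider $|x|\le B$. Put $g(y)=e^{-\lambda y^2/\rho}$. Since $g(y)\phi(y-x)=\sqrt\rho\,e^{-\lambda x^2}\phi_\rho(y-\rho x)$, the function
\begin{equation}\label{eq:Gamma}
\Gamma(x):=H(g\log W)(x)=\sqrt\rho\,e^{-\lambda x^2}G(x)
\end{equation}
also satisfies \eqref{eq:kkt}. By \eqref{eq:logW}, $|G(x)|+|G'(x)|\le C(B^2+x^2)$.

The case $\alpha=0$ is short. Here $\beta=1$ and $\kappa(u)^2=1-u^2$, and
\[
\int gU\log W=\int\Gamma\,dv=-\int\Gamma\,dx\le\int_{|x|>B}|\Gamma|\,dx\le e^{-K^2+o(K^2)}.
\]
The lemma follows, because $U\log W\ge U^2/(1+|U|)\ge e^{-o(K^2)}U^2$ and $g(Bu)=e^{-K^2u^2+o(K^2)}$ for bounded $u$.

For the rest of this section assume that $\alpha>0$. Then $B\asymp K^3$ and $\lambda=O(K^{-4})$, and $|v|$ gives bounded mass to unit intervals.

\subsection*{\emph{Step 1: for each $u<1$, $U\to0$ uniformly on $[-uB,uB]$.}}
Let $|x|\le B$. Since $G(x)\ge0$ and $\log W\le C$, we have $W\ge c$ at some point within distance $1$ of $\rho x$. As $w$ has bounded local mass, it must give mass at least $c$ to $[\rho x-C,\rho x+C]$. Thus $c\le W\le C$ on $[-\rho B,\rho B]$.

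Take $|y|\le uB$. Along a subsequence, the translates $w(y+\cdot)$ converge vaguely to a measure $w_\infty$. Then $W(y+\cdot)\to W_\infty:=Hw_\infty$ locally uniformly, and $c\le W_\infty\le C$. Since $(1-\rho)B\to0$, also $G(y+\cdot)\to G_\infty:=H\log W_\infty$ locally uniformly. So $G_\infty\ge0$, and $G_\infty$ vanishes on the support of $w_\infty$.

Put $v_\infty=w_\infty-dx$, $U_\infty=W_\infty-1$ and $\chi(x)=e^{-|x|/R}$ with $R\ge1$. Then $|H(\chi v_\infty)-\chi U_\infty|\le C\chi/R$, and therefore
\[
0\ge\int\chi G_\infty\,dv_\infty=\int H(\chi v_\infty)\log W_\infty\ge c\int\chi U_\infty^2-\frac CR\int\chi|U_\infty|.
\]
By Cauchy--Schwarz, $\int\chi U_\infty^2\le C/R$. Letting $R\to\infty$ gives $U_\infty=0$, so $U(y)\to0$.

\subsection*{\emph{Step 2: choice of a weight.}}
Pass to a subsequence along which $K^{-2}\log\int_{BI}U^2$ has a limit in $[-\infty,0]$ for every bounded open interval $I$ with rational endpoints. Let $\Lambda(u)$ be the infimum of these limits over all $I\ni u$. Then $\Lambda\le0$ is upper semicontinuous. By a finite covering of $[-1,1]$, it suffices to prove that $\Lambda\le-\kappa^2$.

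Suppose that this fails. To remove the corner of $\kappa$ at $0$, put
\[
Q(u)=\beta(1-u^2)+\pi\alpha\int_{|u|}^1\frac{\varrho(t)}{\kappa(t)}\,dt\quad(|u|\le1),\qquad Q(u)=0\quad(|u|>1),
\]
where $\varrho$ is smooth, $0\le\varrho\le1$, and $\varrho=0$ near $0$. Then $Q\le\kappa^2$ by \eqref{eq:kappa}. We can choose $\varrho$ so that $\Lambda+Q$ is still positive somewhere. It then has a positive maximum at some $u_0\in(-1,1)$. Choose $\kappa_1$ with $\sqrt{-\Lambda(u_0)}<\kappa_1<\kappa(u_0)$, and let
\[
\psi(u)=\Lambda(u_0)-Q'(u_0)(u-u_0)+M(u-u_0)^2 .
\]
The function $Q$ is bounded, and smooth near $u_0$. So for a large fixed $M>\beta$ we have
\begin{equation}\label{eq:psi}
\psi(u)\ge\Lambda(u)+(u-u_0)^2,\qquad\min\psi>-\kappa_1^2,\qquad\psi\ge1\text{ outside }J,
\end{equation}
where $J$ is a compact subinterval of $(-1,1)$. Define the Gaussian weights $m(x)=e^{-K^2\psi(x/B)}$ and $\chi=m/g$. On $[-2B,2B]$ their logarithms have first derivatives $O(1/K)$ and constant second derivatives $O(K^{-4})$. On the same interval,
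\begin{equation}\label{eq:b}
K(\log\chi)'(x)=b+O(|x/B-u_0|)+o(1),\qquad b:=\frac{2\beta u_0+Q'(u_0)}\alpha .
\end{equation}
By the definition of $Q$, we have $|b|\le\pi/\kappa(u_0)$. Hence $|b|\kappa_1<\pi$.

Call a quantity \emph{negligible} if it is $O(e^{-cK^2})$ for some $c>0$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$, and put $V=\sqrt m\,U$. By \eqref{eq:psi} and $\psi(u_0)=\Lambda(u_0)$, we have $\|V\|=e^{o(K^2)}$. For the same reason, the part of $V$ on $|x/B-u_0|\ge\eta$ has negligible norm for each fixed $\eta>0$. Outside $BJ$ we have $m(x)\le e^{-cK^2(1+x^2/B^2)}$, so that region contributes negligibly to every integral below. In particular, Step 1 gives
\begin{equation}\label{eq:lin}
\|\sqrt m\log W-V\|=o(\|V\|).
\end{equation}

\subsection*{\emph{Step 3: the weight acts as a translation.}}
Define $s$ by $1/s=1-(\log\chi)''$, so that $0<1-s=O(K^{-4})$. For $s\le t\le1$ put $V_t=\sqrt m\,H_tv$; thus $V_1=V$. As a function of $y$, the product $\sqrt{m(y)}\,\phi_t(y-x)$ is $(H_t\sqrt m)(x)$ times a normal density of variance $1-o(1)$. Hence
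\[
|\widehat V_t(\xi)|\le Ce^{-(1-o(1))\xi^2/2}\int\sqrt m .
\]
Since $\min\psi>-\kappa_1^2$, it follows that for each fixed $j\ge0$, uniformly in $t$,
\begin{equation}\label{eq:band}
\int_{|\xi|>\kappa_1K}\xi^{2j}|\widehat V_t(\xi)|^2d\xi\quad\text{is negligible.}
\end{equation}
Up to negligible terms we thus have $\|V_t^{(j)}\|\le(\kappa_1K)^j\|V_t\|$. Since $\partial_tV_t=\frac12\sqrt m\,(V_t/\sqrt m)''$, we also have $\|\partial_tV_t\|\le CK^2\|V_t\|$ up to negligible terms. Gronwall's inequality on $[s,1]$, followed by \eqref{eq:band}, gives
\begin{equation}\label{eq:Vs}
\|V_s-V\|=o(\|V\|),\qquad\|V_s'-V'\|=o(K\|V\|).
\end{equation}

Let $d(y)=s(\log\chi)'(y)$. This is an affine function with slope $O(K^{-4})$, and it is $O(1/K)$ on $[-B,B]$. Completing the square gives the exact formula
\[
H(\chi v)(y)=\sqrt s\,e^{d(y)^2/2s}\,\chi(y)\,(H_sv)(y+d(y)).
\]
So, uniformly on $[-B,B]$,
\begin{align*}
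\sqrt m\,\chi^{-1}H(\chi v)&=(1+o(1))\,V_s(\cdot+d),\\
\sqrt m\,\chi^{-1}\bigl(H(\chi v)\bigr)'&=(1+o(1))\,V_s'(\cdot+d)+O(1/K)\,V_s(\cdot+d).
\end{align*}
By \eqref{eq:Gamma}, the inner products of the left sides with $\sqrt m\log W$ are $\int\chi\Gamma\,dv$ and $-\int\chi\Gamma'\,dv$. By \eqref{eq:lin} and \eqref{eq:Vs}, we may replace both $\sqrt m\log W$ and $V_s$ by $V$.

We may also replace $d$ by the constant $b/K$. The region $|y/B-u_0|\ge\eta$ is negligible. On its complement, \eqref{eq:b} shows that the replacement changes $V^{(j)}(\cdot+d)$ by at most $C(\eta+o(1))K^{-1}\|V^{(j+1)}\|$ in norm, and $\eta$ is arbitrary. We conclude that
\begin{align}
\int\chi\Gamma\,dv&=\langle V,V(\cdot+b/K)\rangle+o(\|V\|^2),\label{eq:I}\\
\int\chi\Gamma'\,dv&=-\langle V,V'(\cdot+b/K)\rangle+o(K\|V\|^2).\label{eq:II}
\end{align}

\subsection*{\emph{Step 4: the contradiction.}}
In this step we omit negligible terms. By \eqref{eq:kkt},
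\[
\int\chi\Gamma\,dv=-\int_{-B}^B\chi\Gamma\,dx\le0,
\]
and by \eqref{eq:I} this quantity is $O(\|V\|^2)$. Also, $\Gamma'$ vanishes at every $x_i\in(-B,B)$. Using $\Gamma\ge0$ on $[-B,B]$ once more, we get
\[
\Bigl|\int\chi\Gamma'\,dv\Bigr|=\Bigl|\int\chi'\Gamma\,dx\Bigr|\le\frac CK\int_{-B}^B\chi\Gamma\,dx=O(\|V\|^2/K).
\]
Normalize $|\widehat V(K\xi)|^2d\xi$ to be a probability measure. By \eqref{eq:band}, a subsequence of these measures converges, together with all moments, to a probability measure $\mu$ on $[-\kappa_1,\kappa_1]$. By Plancherel's theorem, \eqref{eq:I} and \eqref{eq:II} give
\[
\int\cos(b\xi)\,d\mu(\xi)\le0,\qquad\int\xi\sin(b\xi)\,d\mu(\xi)=0 .
\]
Since $|b|\kappa_1<\pi$, the second relation forces $b\xi=0$ for $\mu$-almost every $\xi$. The first then reads $1\le0$. This contradiction proves Lemma~\ref{lem:flat}. \qed

\section{Proof of Lemma~\ref{lem:notflat}}\label{sec:compare}

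Take $L=80$ and $L_0=7L$, and suppose that the lemma fails. As $G$ is even, we may assume that $y\ge0$. Put $y_0=\min(y,x_N-3LK)$. Then $y_0\ge0$, because $x_N\sim B$, and $y_0/B\to u_0$. For $j=1,2,3$, let $\mathcal W_j$ be the set of real points within distance $jLK$ of $\{y_0,-y_0\}$. Along a subsequence there is $\delta>0$ such that
\begin{equation}\label{eq:low}
|G|\le e^{-K^2(\kappa(u_0)^2+\delta)}\quad\text{on }\mathcal W_3 .
\end{equation}

\subsection*{\emph{Step 1: a deformed lattice.}}
For $0<\gamma\le1$ put $\kappa_\gamma(u)=\kappa_{\alpha',\beta'}(u/(1+\gamma))$, where $\alpha'=(\alpha+\gamma)(1+\gamma)$ and $\beta'=\beta(1+\gamma)^2$. This function is smooth and positive on all of $[0,1]$, and it satisfies $2\kappa_\gamma^2\kappa_\gamma'+2\beta u\kappa_\gamma=-\pi(\alpha+\gamma)$. By Lemma~\ref{lem:ode}, we can fix $\gamma$ so small that
\begin{equation}\label{eq:gamma}
\kappa_\gamma(u_0)^2<\kappa(u_0)^2+\delta .
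\end{equation}
Redefine $\kappa_\gamma$ on $(1,\infty)$ so that it is smooth, positive, nonincreasing and eventually constant on $[0,\infty)$. With $u_1=y_0/B$, let
\[
\tilde\kappa(u)=\kappa_\gamma(|u|)\quad(|u|\ge u_1),\qquad\tilde\kappa(u)=\sqrt{\kappa_\gamma(u_1)^2+\beta(u_1^2-u^2)}\quad(|u|\le u_1).
\]
By \eqref{eq:kappa}, $c\le\tilde\kappa\le4$. The function $\tilde\kappa$ is continuous, and away from $\pm u_1$ its first three derivatives are uniformly bounded. Moreover,
\begin{equation}\label{eq:pieces}
-2\tilde\kappa^2\tilde\kappa'-2\beta u\tilde\kappa=\begin{cases}0,&|u|<u_1,\\ \pi(\alpha+\gamma)\operatorname{sgn}u,&u_1<|u|\le1.\end{cases}
\end{equation}
We smooth its corners by setting
\[
\ell=K\bigl(\log(B/K)\bigr)^{-1/4},\qquad q=H_{\ell^2}\bigl[K\tilde\kappa(\cdot/B)\bigr],\qquad\theta(z)=\int_0^zq .
\]
The function $q$ is entire, and $q(x)=K\tilde\kappa(x/B)+o(K)$ on $\R$. By a \emph{strip} we mean a set $\{|\Im z|\le MK\}$ with $M$ fixed. On any strip, uniformly,
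\begin{equation}\label{eq:slow}
|q'|\le C(K/B)\,e^{M^2K^2/2\ell^2}=o(1).
\end{equation}
Our deformed lattice is $\{x\in\R:\theta(x)+\omega\in2\pi\Z\}$, where $\omega\in[0,2\pi)$ is a shift. All estimates below are uniform in $\omega$.

\subsection*{\emph{Step 2: smoothing the harmonics.}}
Put $\varepsilon(z)=e^{-q(\Re z)^2/2}$, so that $\varepsilon\le e^{-cK^2}$. Write $F=O^*(\varepsilon^r)$ if $|F|\le\varepsilon^re^{o(K^2)}$ uniformly. By \eqref{eq:slow}, $\varepsilon(z+s)=\varepsilon(z)e^{o(K)|s|}$ for real $s$. Hence $H_t$, for $t\le2$, preserves such bounds, on $\R$ or on a strip.

Suppose that on every strip $F$ is eventually holomorphic and $O^*(\varepsilon^r)$. For a fixed integer $j$ and $\frac12\le t\le2$, we then have
\begin{equation}\label{eq:harm}
H_t(Fe^{ij\theta})=O^*(\varepsilon^{r+tj^2})\quad\text{on }\R .
\end{equation}
To see this at a point $x$, move the line of integration to height $h=tjq(x)$. The kernel gains a factor $e^{h^2/2t}$, while $\Im\theta(x+s+ih)=hq(x)+o(K^2)+o(K)|s|$.

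We need the first harmonic $E_t=H_te^{i\theta}$ more precisely. For $z$ in a strip, \eqref{eq:slow} and the contraction principle give a solution $\zeta=z+O(K)$ of $\zeta=z+itq(\zeta)$, holomorphic in $z$. Integrating along the horizontal line through $\zeta$ gives
\begin{equation}\label{eq:saddle}
E_t(z)=e^{i\theta(\zeta)+tq(\zeta)^2/2}\,\Phi(\zeta),\qquad\Phi(\zeta)=\int\phi_t(s)\,e^{i[\theta(\zeta+s)-\theta(\zeta)-sq(\zeta)]}ds .
\end{equation}
The bracket is $o(1)s^2$, so $\Phi=1+o(1)$. Thus on every strip $E_t$ has no zeros, and
\begin{equation}\label{eq:size}
|E_te^{-i\theta}|=\varepsilon^te^{o(K^2)},\qquad(\log E_t)'(z)=iq(\zeta)+O(|\Phi'(\zeta)|).
\end{equation}

From now on $t=1+\rho$, so $t\to2$. For real $x$, let $\Theta(x)$ be the argument of $E_t(\rho x)$ given by \eqref{eq:saddle}, with $\arg\Phi=o(1)$. By \eqref{eq:size} and Cauchy's estimate for $\Phi'$, we have $\Theta'=q+o(K)\asymp K$.

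\subsection*{\emph{Step 3: the comparison mixture.}}
We now put weights on the lattice so that the analogue of $G$ has all its local minima just below zero. Write $F^*(z)=\overline{F(\bar z)}$. Let $R$ be the holomorphic square root of $E_tE_t^*$ that equals $|E_t|$ on $\R$, and put
\[
F=2(1-B^{-10})R+H_\rho(E_1E_1^*).
\]
By \eqref{eq:size}, on every strip $|R|=\varepsilon^2e^{o(K^2)}$ and $F=O^*(\varepsilon^2)$. We invert the smoothing approximately by
\[
D_\tau(z)=\int_{-MK}^{MK}\phi_\tau(h)F(z+ih)\,dh\quad(0<\tau\le t),\qquad D=D_t .
\]
The function $D$ is real on $\R$, and it is $O^*(\varepsilon^2)$ on every strip. Integration by parts gives
\[
\bigl(\partial_\tau+\tfrac12\partial_x^2\bigr)D_\tau(x)=\tfrac12\Bigl[\phi_\tau'(h)F(x+ih)-i\phi_\tau(h)F'(x+ih)\Bigr]_{h=-MK}^{h=MK}=O(e^{-M^2K^2/5}).
\]
So $\partial_\tau(H_\tau D_\tau)$ obeys the same bound, and $H_\tau D_\tau\to F$ as $\tau\to0$. For a large fixed $M$, it follows that $H_tD=F+O^*(\varepsilon^3)$ on $\R$.

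Define the positive measure
\[
\tilde w=\sum_{x:\ \theta(x)+\omega\in2\pi\Z}\frac{2\pi(1+D(x))}{q(x)}\,\delta_x ,
\]
and let $\tilde W=H\tilde w$ and $\tilde G(x)=(H_\rho\log\tilde W)(\rho x)$. Poisson summation in the variable $\theta$ gives
\[
\tilde W=\sum_{j\in\Z}e^{ij\omega}H\bigl((1+D)e^{ij\theta}\bigr).
\]
For the terms with $\pm j\ge2$, move the line of integration to height $\pm2q(x)$. There $|e^{\pm i\theta}|\le\frac12$, so the series is dominated by a geometric one. As in \eqref{eq:harm}, these terms total $O^*(\varepsilon^4)$. Applying \eqref{eq:harm} to $De^{\pm i\theta}$ as well, we get on $\R$
\begin{align*}
\tilde W&=1+HD+2\Re(e^{i\omega}E_1)+O^*(\varepsilon^3),\\
\log\tilde W&=HD+2\Re(e^{i\omega}E_1)-|E_1|^2-\Re(e^{2i\omega}E_1^2)+O^*(\varepsilon^3).
\end{align*}
Now apply $H_\rho$. By \eqref{eq:harm} and \eqref{eq:size}, $H_\rho(E_1^2)=O^*(\varepsilon^3)$. The term $-H_\rho|E_1|^2$ cancels the second term of $F$. Hence
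\begin{equation}\label{eq:Gtilde}
\tilde G(x)=2R(\rho x)\Bigl[1-B^{-10}+\cos(\Theta(x)+\omega)+O(e^{-cK^2})\Bigr].
\end{equation}

\subsection*{\emph{Step 4: the change of phase.}}
Let $\sigma=\Theta-\theta$. We claim that
\begin{equation}\label{eq:phase}
\sigma(x_N)-\sigma(x_1)=\bigl(2\pi(\alpha+\gamma)+o(1)\bigr)\frac{K^3}B,\qquad\int_{[-B,B]\setminus\mathcal W_1}|\sigma'|=o\Bigl(\frac{K^3}B\Bigr).
\end{equation}
Fix $x\in[-B,B]\setminus\mathcal W_1$, and let $r\ge LK$ be its distance from $\{\pm y_0\}$. Let $\mathcal E$ stand for any quantity that is, uniformly in $x$,
\[
o(K^3/B^2)+O\bigl(K^2B^{-1}e^{-r^2/4\ell^2}\bigr).
\]
Since $\ell=o(K)$, such a quantity is $o(K^2/B)$, and the integral of its modulus over $[-B,B]\setminus\mathcal W_1$ is $o(K^3/B)$.

Put $k_j=KB^{-j}\tilde\kappa^{(j)}(x/B)$, and let $T(z)=k_0+k_1(z-x)+\frac12k_2(z-x)^2$. For real $s$,
\[
\bigl|K\tilde\kappa((x+s)/B)-T(x+s)\bigr|\le CKB^{-3}|s|^3+CKB^{-1}|s|\,\mathbf 1_{|s|\ge r}.
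\]
Integrate this against $|\phi_{\ell^2}(z-x-s)|$, where $|z-x|\le LK/4$. The first term contributes $O(K^4B^{-3}e^{L^2K^2/32\ell^2})$, which is $o(K^3/B^2)$ by the choice of $\ell$. For $|s|\ge r$ the kernel is at most $\ell^{-1}e^{-s^2/4\ell^2}$, so the second term contributes $\mathcal E$. Also, $H_{\ell^2}T-T=\frac12\ell^2k_2=\mathcal E$. Therefore
\begin{equation}\label{eq:taylor}
q(z)=T(z)+\mathcal E\qquad(|z-x|\le LK/4).
\end{equation}

Let $\zeta$ be the point in \eqref{eq:saddle} for $z=\rho x$, and put $h=\zeta-x=-2\lambda x+itq(\zeta)$. Since $\lambda x=O(K^2/B)$ and $\tilde\kappa\le4$, we have $|h|\le LK/8$. Repeated use of \eqref{eq:taylor} gives, in turn,
\begin{align*}
h&=itk_0+O(K^2/B),\\
\Im q(\zeta)&=tk_0k_1+o(K^2/B),\\
\Re h&=-2\lambda x-t^2k_0k_1+o(K^2/B),\\
\Re q(\zeta)&=k_0-2\lambda xk_1-t^2k_0k_1^2-\tfrac12t^2k_0^2k_2+\mathcal E .
\end{align*}
Recall that $t\to2$ and $K^3/B\ge c$. By \eqref{eq:saddle},
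\begin{align*}
\sigma(x)&=\Re\int_x^\zeta q+\frac t2\Im\bigl(q(\zeta)^2\bigr)+o(1)\\
&=k_0\Re h-\tfrac12t^2k_0^2k_1+t^2k_0^2k_1+o(K^3/B)=-2\lambda xk_0-2k_0^2k_1+o(K^3/B).
\end{align*}
At $x=\pm x_N$, this and \eqref{eq:pieces} give the first part of \eqref{eq:phase}.

Differentiating $\Phi$ inserts the factor $i[q(\zeta+s)-q(\zeta)-sq'(\zeta)]$ into its integral. By \eqref{eq:taylor} and Cauchy's estimate, $q''(\zeta+s)=k_2+\mathcal E/K^2=\mathcal E$ for $|s|\le LK/16$. Larger values of $|s|$ contribute $O(e^{-cK^2})$. So $\Phi'(\zeta)=\mathcal E$, and \eqref{eq:size} gives
\[
\sigma'(x)=\rho\Re q(\zeta)-q(x)+\mathcal E=-2\lambda(k_0+xk_1)-4k_0k_1^2-2k_0^2k_2+\mathcal E .
\]
Up to $\mathcal E$, this is $K^3/B^2$ times the derivative of the left side of \eqref{eq:pieces} at $x/B$, and that derivative is zero. Thus $\sigma'(x)=\mathcal E$, which gives the second part of \eqref{eq:phase}.

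\subsection*{\emph{Step 5: counting sign changes.}}
Let $\omega$ be uniformly distributed on $[0,2\pi)$. Call $x$ a \emph{trough} if $\cos(\Theta(x)+\omega)=-1$, and a \emph{crest} if $\cos(\Theta(x)+\omega)=1$. Call $\omega$ \emph{good} if no $x_i$ is an atom of $\tilde w$, and every $\Theta(x_i)+\omega$ is at distance at least $B^{-4}$ from $\pi+2\pi\Z$. By Lemma~\ref{lem:crude}, $\omega$ is good with probability $1-O(B^{-2})$. For good $\omega$, \eqref{eq:kkt} and \eqref{eq:Gtilde} show that
\begin{itemize}
\item $G-\tilde G<0$ at every $x_i$;
\item $G-\tilde G>0$ at every trough in $[x_1,x_N]$;
\item $G-\tilde G<0$ at every crest in $\mathcal W_3$.
\end{itemize}
The last of these uses \eqref{eq:low} and \eqref{eq:gamma}, since $R(\rho x)=e^{-K^2\kappa_\gamma(u_0)^2+o(K^2)}$ on $\mathcal W_3$.

For each gap $I=(x_i,x_{i+1})$, let $m_I$ be the indicator that $I$ contains an atom of $\tilde w$. If $I$ meets $\mathcal W_1$, let $n_I$ be the number of troughs in $I\cap\mathcal W_2$. Otherwise, let $n_I$ be the indicator that $I$ contains a trough.

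Let $\omega$ be good. Each trough in $\mathcal W_2$ is followed by a crest in $\mathcal W_3$ before the next trough occurs. The three sign conditions therefore give $S(G-\tilde G)\ge2\sum_In_I$. Since $\tilde w$ has atoms on both sides of $[x_1,x_N]$, we have $S(w-\tilde w)=2+2\sum_Im_I$. By variation diminishing and the monotonicity of the logarithm,
\[
S(G-\tilde G)\le S(\log W-\log\tilde W)=S(W-\tilde W)\le S(w-\tilde w).
\]
So $\sum_I(n_I-m_I)\le1$ for good $\omega$. For every $\omega$ we have $\sum_In_I=O(BK)$. Hence
\begin{equation}\label{eq:one}
\sum_I\E(n_I-m_I)\le1+O(K/B)=1+o(1).
\end{equation}

We now bound each term from below. We have $2\pi\E m_I=\min(2\pi,\int_I\theta')$. If $I$ misses $\mathcal W_1$, then $2\pi\E n_I=\min(2\pi,\int_I\Theta')$, and so $2\pi\E(n_I-m_I)\ge-\int_I|\sigma'|$.

If $I$ meets $\mathcal W_1$, then either $I\subset\mathcal W_2$ or $I\cap\mathcal W_2$ has length at least $LK$. In both cases $2\pi\E m_I\le\int_{I\cap\mathcal W_2}\theta'$. Since $2\pi\E n_I=\int_{I\cap\mathcal W_2}\Theta'$, we get $2\pi\E(n_I-m_I)\ge\int_{I\cap\mathcal W_2}\sigma'$.

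Thus every gap satisfies
\[
2\pi\E(n_I-m_I)\ge\int_I\sigma'-2\int_{I\setminus\mathcal W_1}|\sigma'| .
\]
Sum over $I$, and use \eqref{eq:phase} and \eqref{eq:one}. This gives
\[
\bigl(2\pi(\alpha+\gamma)+o(1)\bigr)K^3/B\le2\pi+o(1).
\]
Since $B/K^3\to\alpha$, it follows that $\alpha+\gamma\le\alpha$. This contradiction proves Lemma~\ref{lem:notflat}. \qed

\section{A Concluding Remark}

The hypothesis $P\to\infty$ enters mainly through $K=o(A)$. It makes the windows of length $K$, on which we count zeros, short compared with the input interval, so that the density of mass points is nearly constant on each of them. For fixed $P$ this separation of scales is lost. Theorem~\ref{thm:main} then determines $N^*(A,P)/A^2$, for large $A$, only up to a factor that tends to $1$ as $P\to\infty$, and it says nothing about small $P$. Our use of compactness also means that we obtain no rate of convergence. It would be interesting to know whether the second-order term of \cite{Li2} can be followed through the transition at $P\asymp A^{4/3}$.

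\end{document}
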